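# An averaging proof of consistency for dose-finding with virtual observations

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The virtual observation recursion of Cheung & Elkind (2010) uses a continuous safety measurement to choose among finitely many doses. Its main property is that, for a location-scale model with a weakly monotone dose-toxicity relationship and a tuning parameter in a stated range, the trial eventually uses only the target dose, or only two adjacent doses when two natural definitions of the target disagree. The published proof relies on convergence theorems for stochastic approximation and for almost supermartingales. We give a short proof of the full result that needs neither. The assigned dose is a running average, and one inequality for this average locates the highest and lowest doses that are given infinitely often. The only probabilistic input is the law of large numbers for uncorrelated variables, which we also prove. Under the same assumptions, the argument gives the limit of the assigned dose and the limiting allocation between the two adjacent doses.

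*Some key words:* Discrete doses; Last passage time; Law of large numbers; Phase I trial; Robbins–Monro procedure.

## 1. INTRODUCTION

A phase I trial seeks a dose whose probability of toxicity is near a chosen target, usually from a short list of levels. The procedure of Robbins & Monro (1951) is designed for such quantile problems, but rounding its output to the available levels can leave the trial at a wrong dose permanently. Cheung & Elkind (2010) overcome this by keeping an unrounded dose in the recursion and correcting each response for the rounding. Cheung (2010) reviews the method alongside model-based designs.

The main theoretical result of Cheung & Elkind (2010) is their Proposition 1. Its proof studies the roots of a discontinuous regression function. When there is a unique root, convergence is taken from the stochastic approximation literature (Sacks, 1958; Lai & Robbins, 1979). When there is no root, a separate argument expands a squared distance and applies the almost supermartingale theorem of Robbins & Siegmund (1971).

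In this article, we prove both cases from first principles by one argument. The ingredients have precedents. Lai & Robbins (1979) observe that a Robbins–Monro recursion with gain $1/(i\beta)$ is a least squares rule, and so an average; see also Wu (1985) and, for dose-finding, Hu & Cheung (2013). Stopping a sum at a last passage time is a familiar device for adaptive allocation rules (Baldi Antognini & Zagoraiou, 2015). Oron et al. (2009) analyse interval designs through the doses visited infinitely often. What makes these ideas sufficient here is that the unrounded dose cancels from the terms being averaged, so that, apart from noise, each term takes one of finitely many values. Only two of these values are needed to rule out a candidate for the highest recurring dose.

Section 2 derives the average, and § 3 states the results. Complete proofs are in the Appendix.

## 2. THE RECURSION AS A RUNNING AVERAGE

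### 2.1. *Problem formulation*

Cohort $i$ consists of $m\ge2$ patients treated at a level $X_i\in\{1,\dots,K\}$. Their measurements are $Y_{ij}=M(X_i)+\sigma(X_i)\epsilon_{ij}$, where $\sigma(k)>0$ and the errors are independent with a common distribution function $G$ of mean zero and variance one. A measurement above $t_0$ counts as a toxicity. For the target probability $p$, let $G(z_p)=1-p$, and put $c_k=\{t_0-M(k)\}/\sigma(k)$. The toxicity probability and the upper $p$th quantile at level $k$ are

$$
\pi(k)=1-G(c_k),\qquad f(k)=M(k)+z_p\sigma(k)=t_0+\sigma(k)(z_p-c_k). \tag{1}
$$

The two definitions of the target dose are $\nu_1=\arg\min_k|\pi(k)-p|$ and $\nu_2=\arg\min_k|f(k)-t_0|$. Write

$$
B_k=2\sigma(k)|c_k-z_p|=2|f(k)-t_0|.
$$

*Condition* 1. (a) We have $f(k)<t_0$ for $k<\nu_1$, and $f(k)>t_0$ for $k>\nu_1$.

(b) We have $f(k')<f(\nu_1-1)<f(\nu_1)<f(\nu_1+1)<f(k)$ for $k'<\nu_1-1$ and $k>\nu_1+1$, where terms referring to nonexistent levels are omitted.

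This is part of the weak monotonicity assumed in Condition 1 of Cheung & Elkind (2010), and it holds whenever $\pi$ and $f$ are strictly increasing. Their Condition 2, on the position of roots relative to jump points, will not be needed.

### 2.2. *The procedure*

Let $\bar Y_i$ and $S_i$ be the sample mean and standard deviation in cohort $i$, and let $U_i=\bar Y_i+z_pS_i/\kappa$, where $\kappa=E\{S_i/\sigma(X_i)\}>0$ depends only on $G$ and $m$. Each cohort has a real-valued assigned dose $X_i^*$, determined by the earlier cohorts. It is treated at the level $X_i$ nearest to $X_i^*$, with ties rounded up. For a fixed $\beta>0$, the virtual observation and the update are

$$
V_i=U_i+\beta(X_i^*-X_i),\qquad X_{i+1}^*=X_i^*-\frac{V_i-t_0}{i\beta}. \tag{2}
$$

We require only that, with probability one, (2) holds for all large $i$. This allows an initial escalation stage of finite random length, and restrictions on dose skipping in finitely many cohorts.

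Define

$$
g(k)=k+\frac{t_0-f(k)}{\beta},\qquad e_i=\frac{f(X_i)-U_i}{\beta}.
$$

Multiplying the update in (2) by $i$ gives

$$
iX_{i+1}^*=(i-1)X_i^*+g(X_i)+e_i. \tag{3}
$$

Thus, if the recursion is used from the start, $X_{n+1}^*$ is exactly the mean of $g(X_i)+e_i$ over the first $n$ cohorts. We may regard $g(k)$ as the dose proposed by a noiseless cohort treated at level $k$.

### 2.3. *Eliminating the extreme doses: an illustration*

In the example of Cheung & Elkind (2010, § 2.3), $t_0=4.81$, $\beta=0.05$, and $f$ takes the values $4.20$, $4.67$, $4.80$, $4.93$ and $5.30$. The proposals $g(1),\dots,g(5)$ are $13.2$, $4.8$, $3.2$, $1.6$ and $-4.8$.

While the average exceeds $4$, the proposals entering it are $1.6$ or $-4.8$. Its upper limit is therefore at most $4$, and level 5 is eventually abandoned. From then on, while the average exceeds $3.2$, the proposals are $3.2$ or $1.6$, so level 4 is abandoned too. Levels 1 and 2 are removed from below in the same way. The next section makes this reasoning precise in the presence of noise.

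## 3. DESIGN PROPERTIES

The model and procedure of § 2 are assumed throughout. Our objective is the following result.

PROPOSITION 1 (Cheung & Elkind, 2010). *Suppose that Condition 1 holds and that $0<\beta<\min_{k\ne\nu_1}B_k$.*

(a) *If $\nu_1=\nu_2$ and $\beta>B_{\nu_1}$, then, with probability one, $X_n=\nu_1$ for all large $n$.*

(b) *If $\nu_1\ne\nu_2$, then, with probability one, for all large $n$ we have $X_n\in\{\nu_1,\nu_2\}$ and*

$$
|\pi(X_n)-p|\le\left|G\left\{z_p+\frac{\sigma(\nu_1)}{\sigma(\nu_2)}(z_p-c_{\nu_1})\right\}-G(c_{\nu_1})\right|-|\pi(\nu_1)-p|. \tag{4}
$$

The proof rests on three lemmas, none of which uses Condition 1. The first says that the noise in (3) averages out. Let $T_0=0$ and $T_n=e_1+\dots+e_n$.

LEMMA 1. *With probability one, $\max_{i\le n}|T_i|=o(n)$.*

Call a sample path regular if it has this property and satisfies (3) for all large $i$. Almost every path is regular, and the rest of the proof of Proposition 1 is deterministic.

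LEMMA 2. *Fix a regular path and a real number $c$. If, for all large $i$, $X_i^*>c$ implies $g(X_i)\le c$, then $\limsup X_n^*\le c$. Likewise if, for all large $i$, $X_i^*<c$ implies $g(X_i)\ge c$, then $\liminf X_n^*\ge c$.*

Applying Lemma 2 at the highest and lowest recurring doses gives separate guarantees against overdosing and underdosing.

LEMMA 3. *Fix a regular path and a level $j$.*

(a) *If $f(j)>t_0-\beta/2$ and $f(k)>t_0+\beta/2$ for all $k>j$, then $X_n\le j$ for all large $n$.*

(b) *If $f(j)<t_0+\beta/2$ and $f(k)<t_0-\beta/2$ for all $k<j$, then $X_n\ge j$ for all large $n$.*

Proposition 1(a) uses these two bounds at the same level, and Proposition 1(b) uses them at adjacent levels. Convergence of $X_n^*$, from which the published proof deduces the behaviour of $X_n$, is now a consequence.

PROPOSITION 2. (a) *Under the assumptions of Proposition 1(a), $X_n^*\to g(\nu_1)$ with probability one, and $n^{1/2}\{X_n^*-g(\nu_1)\}$ is asymptotically normal with mean zero and variance $\beta^{-2}\operatorname{var}(U_i\mid X_i=\nu_1)$.*

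(b) *Under the assumptions of Proposition 1(b), with probability one, $X_n^*\to(\nu_1+\nu_2)/2$ and the proportion of the first $n$ cohorts treated at $\nu_1$ tends to*

$$
\frac{B_{\nu_2}-\beta}{B_{\nu_1}+B_{\nu_2}-2\beta}. \tag{5}
$$

The limits of $X_n^*$ and the asymptotic normality appear in Cheung & Elkind (2010), where $g(\nu_1)$ is denoted by $\theta_\beta$; formula (5) does not. Since $B_{\nu_1}\ge B_{\nu_2}$, it shows that in case (b) the limiting share of patients treated at $\nu_1$ is at most one half.

## 4. DISCUSSION

The published proof could be shortened by applying one general convergence theorem, such as that of Robbins & Siegmund (1971), to both cases. It would then still depend on martingale convergence and on an analysis of the regression function around its jumps. Deterministic treatments of stochastic approximation are also available (Kulkarni & Horn, 1996), but they handle general recursions under a condition on weighted sums of the noise, which must be verified separately. In the present proof of Proposition 1, the second-moment calculation in Lemma 1 and the single inequality (A1) take the place of this theory.

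The simplification depends on two features of the design: there are finitely many levels, and the same $\beta$ appears in the virtual observation and in the gain. Both belong to the setting of Proposition 1. We do not treat the variant with two different constants that Cheung & Elkind (2010, § 6) mention.

The lemmas do not require the multiplier of $S_i$ to be correct. If it is computed from a misspecified error distribution, their proofs are unchanged once $f(k)$ is read as the true mean of $U_i$ at level $k$. Lemma 3 therefore also provides the convergence step in a robustness analysis.

## APPENDIX

### *Technical details*

*Proof of Lemma* 1. Let $\bar\epsilon_i$ and $s_i$ be the sample mean and standard deviation of the errors in cohort $i$. Then $e_i=-\sigma(X_i)\eta_i/\beta$, where $\eta_i=\bar\epsilon_i+z_p(s_i/\kappa-1)$. The $\eta_i$ are identically distributed with mean zero and finite variance, and $\eta_i$ is independent of the earlier cohorts, which determine $X_i$. Hence $E(e_ie_l)=0$ for $i\ne l$, and $E(e_i^2)\le v$ for some constant $v$.

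We now use Rajchman's classical argument; see Chung (1974, § 5.1). Let $D_q$ be the sum of the $2q+1$ terms $|e_i|$ with $q^2<i\le(q+1)^2$. Then $E(T_{q^2}^2)\le q^2v$, and $E(D_q^2)\le(2q+1)^2v\le9q^2v$ by the Cauchy–Schwarz inequality. The series $\sum_{q\ge1}(T_{q^2}^2+D_q^2)/q^4$ thus has finite mean, so its terms tend to zero with probability one. Since $|T_n|\le|T_{q^2}|+D_q$ for $q^2\le n<(q+1)^2$, we obtain $T_n=o(n)$, and hence $\max_{i\le n}|T_i|=o(n)$. $\square$

*Proof of Lemma* 2. Choose $N$ so that (3) and the assumed implication hold for $i\ge N$. Given $n\ge N$, let $r$ be the last index in $\{N,\dots,n\}$ with $X_r^*\le c$, or let $r=N$ if there is none. Then $g(X_i)\le c$ for $r<i\le n$. Summing (3) from $r$ to $n$ gives

$$
\begin{aligned}
n(X_{n+1}^*-c)&=(r-1)(X_r^*-c)+\sum_{i=r}^n\{g(X_i)-c\}+T_n-T_{r-1}\\
&\le N|X_N^*-c|+\max_k|g(k)-c|+2\max_{i\le n}|T_i|=o(n).
\end{aligned}\tag{A1}
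$$

This proves the first assertion. For the second, change the signs of $X_i^*$, $g$, $e_i$ and $c$. $\square$

*Proof of Lemma* 3. For (a), let $k$ be the highest level given infinitely often, and suppose that $k>j$. Then $f(k)>t_0+\beta/2$ and $f(k-1)>t_0-\beta/2$, so

$$
c=\max\{k-1,\ g(k-1),\ g(k)\}<k-\tfrac12 .
$$

For all large $i$ we have $X_i\le k$. For such $i$, $X_i^*>c$ forces $X_i\in\{k-1,k\}$, and hence $g(X_i)\le c$. Lemma 2 gives $\limsup X_n^*<k-1/2$. Level $k$ is then given only finitely often, a contradiction.

Part (b) is symmetric. If the lowest level given infinitely often is $k<j$, use the second half of Lemma 2 with $c=\min\{k+1,g(k+1),g(k)\}>k+1/2$. $\square$

*Proof of Proposition* 1(a). Condition 1(a) and the bound $\beta<\min_{k\ne\nu_1}B_k$ give

$$
f(k)<t_0-\beta/2\quad(k<\nu_1),\qquad f(k)>t_0+\beta/2\quad(k>\nu_1). \tag{A2}
$$

The bound $\beta>B_{\nu_1}$ says that $|f(\nu_1)-t_0|<\beta/2$. Both parts of Lemma 3 therefore apply with $j=\nu_1$. $\square$

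*Proof of Proposition* 1(b). Suppose that $\nu_2<\nu_1$. By Condition 1, $f(\nu_1-1)$ is closer to $t_0$ than the value of $f$ at any lower level, so $\nu_2=\nu_1-1$. Also $f(\nu_1)>t_0$, since otherwise $f(\nu_2)<f(\nu_1)\le t_0$, contrary to the definition of $\nu_2$. The case $\nu_2>\nu_1$ is symmetric. In either case, for some $j$,

$$
\{\nu_1,\nu_2\}=\{j,j+1\},\qquad f(j)<t_0<f(j+1). \tag{A3}
$$

As (A2) still holds, Lemma 3(a) applies at level $j+1$ and Lemma 3(b) at level $j$. Thus $X_n\in\{\nu_1,\nu_2\}$ for all large $n$.

For (4), let $z^*=z_p+\sigma(\nu_1)(z_p-c_{\nu_1})/\sigma(\nu_2)$. By (A3) and the definition of $\nu_2$, we have $t_0-f(\nu_2)=\lambda\{f(\nu_1)-t_0\}$ with $0<\lambda\le1$. By (1), this reads $c_{\nu_2}-z_p=\lambda(z^*-z_p)$. The sequence $c_{\nu_1},z_p,c_{\nu_2},z^*$ is therefore monotone, and so is its image under $G$. Consequently

$$
|\pi(\nu_1)-p|+|\pi(\nu_2)-p|=|G(c_{\nu_2})-G(c_{\nu_1})|\le|G(z^*)-G(c_{\nu_1})|.
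$$

By the definition of $\nu_1$, $|\pi(X_n)-p|\le|\pi(\nu_2)-p|$ whenever $X_n\in\{\nu_1,\nu_2\}$, and (4) follows. $\square$

*Proof of Proposition* 2. In case (a), Proposition 1 and (3) show that, with probability one,

$$
n\{X_{n+1}^*-g(\nu_1)\}+\frac{\sigma(\nu_1)}{\beta}\sum_{i=1}^n\eta_i
$$

is eventually constant in $n$. The strong law and the central limit theorem for the independent, identically distributed $\eta_i$ give both assertions.

In case (b), take $j$ from (A3) and put $c=j+1/2$. Since $B_{\nu_1}\ge B_{\nu_2}>\beta$,

$$
g(j)-c=\frac{B_j-\beta}{2\beta}>0,\qquad c-g(j+1)=\frac{B_{j+1}-\beta}{2\beta}>0.
$$

For large $i$, $X_i^*>c$ implies $X_i=j+1$, and $X_i^*<c$ implies $X_i=j$. Both halves of Lemma 2 apply, so $X_n^*\to c$. Summing (3) now gives $n^{-1}\sum_{i\le n}\{g(X_i)-c\}\to0$. If $\rho_n$ is the proportion of the first $n$ cohorts treated at $\nu_1$, this says that $\rho_n(B_{\nu_1}-\beta)-(1-\rho_n)(B_{\nu_2}-\beta)\to0$, which yields (5). $\square$
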